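# The Complexity of Subsumption in a Temporal Description Logic for Actions and Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsumption is studied in the interval-based Description Logics of Artale and Franconi (1998), over dense unbounded linear time and with concept definitions expanded. The published subsumption criterion for the basic language $\mathcal{TL}$-$\mathcal F$ is shown to be incomplete, and a complete one is given. The problem, previously stated to be NP-complete for concepts in normal form, is $\Pi_2^p$-complete, both for normal forms and for arbitrary concepts. The same bound holds when either disjunction or homogeneity of non-temporal concepts is added; the second case proves a decidability conjecture. For $\mathcal{TL}$-$\mathcal{ALCF}$, subsumption is PSPACE-complete. Two limits are then established. With both disjunction and homogeneity of non-temporal concepts, subsumption is Ackermann-hard, and its decidability remains open. With homogeneity of temporal concepts it is undecidable, even without negation, disjunction or features. This answers the open question about universal temporal quantification without negation, for languages with explicit interval variables.

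## 1. Introduction

An action can be described by the states of the world that hold around it, and a plan by the way its actions are arranged in time. Artale and Franconi (1998) turned this view into a family of Description Logics, whose concepts contain networks of Allen's (1983) interval relations. Plan libraries are ordered by subsumption, so the cost of subsumption is the central computational question for these languages.

Their main result has two parts. Theorem 6.21 characterizes subsumption in $\mathcal{TL}$-$\mathcal F$ by a single mapping between normal forms, and Theorem 6.25 concludes that subsumption between normal forms is NP-complete. Theorem 7.11 carries the criterion over to $\mathcal{TL}$-$\mathcal{ALCF}$, where only a lower complexity bound is given. Artale and Lutz (2004) later proved that *satisfiability* in $\mathcal{TL}$-$\mathcal{ALCF}$ is PSPACE-complete. This does not settle subsumption, because temporal concepts cannot be negated.

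Artale and Franconi also leave two questions about the homogeneity operator $\nabla$, which says that a concept holds at all subintervals. They conjecture that $\mathcal{TL}$-$\mathcal F$ remains decidable when $\nabla$ is *simple*, i.e., applied to non-temporal concepts only. They also ask whether a language with existential and universal temporal quantifiers becomes decidable once negation is removed.

This paper shows that the mapping criterion is incomplete, and that the NP bound fails unless $\mathrm{NP}=\Pi_2^p$. Both are replaced by the following classification, which also answers the two questions for these languages. It holds over every dense unbounded linear order, for concepts whose definitions have been expanded.

| | no $\nabla$ | simple $\nabla$ | unrestricted $\nabla$ |
|---|---|---|---|
| $\mathcal{TL}$-$\mathcal F$ | $\Pi_2^p$-complete | $\Pi_2^p$-complete | undecidable |
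| $\mathcal{TLU}$-$\mathcal{FU}$ | $\Pi_2^p$-complete | Ackermann-hard | undecidable |
| $\mathcal{TL}$-$\mathcal{ALCF}$ | PSPACE-complete | Ackermann-hard | undecidable |

No normal form is assumed in the upper bounds. For the two Ackermann-hard entries only the lower bound is proved.

Section 2 recalls the languages and gives two examples. Section 3 develops the calculus for $\mathcal{TL}$-$\mathcal F$, including disjunction and simple homogeneity, and Section 4 treats $\mathcal{TL}$-$\mathcal{ALCF}$. Section 5 proves the undecidability and Ackermann-hardness results. Related works are discussed in Section 6, and conclusions are drawn in Section 7.

## 2. The Temporal Languages

### 2.1 Syntax

A *path* $p,q$ is a composition of features, some of which are designated as *parametric*. The non-temporal language $\mathcal F$ is given by

$$E\ \to\ A\mid\top\mid E\sqcap E\mid p\downarrow q\mid p:E .$$

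The language $\mathcal{FU}$ adds $E\sqcup E$. The language $\mathcal{ALCF}$ further adds $\bot$, $\neg E$, disagreement, undefinedness, and the role quantifiers $\forall P.E$ and $\exists P.E$. Temporal concepts are given by

$$C\ \to\ E\mid C\sqcap C\mid C\sqcup C\mid C@X\mid \Diamond(\overline X)\,\overline{Tc}.\,C\mid \Box(\overline X)\,\overline{Tc}.\,C .$$

Here $\overline{Tc}$ is a list of constraints $(X\,(R)\,Y)$. The terms $X,Y$ are variables or the reference interval $\sharp$, and $R$ is a disjunction of Allen's relations $\mathsf{b,m,o,s,d,f},=,\mathsf{a,mi,oi,si,di,fi}$. All variables are bound, and distinct quantifiers are assumed to bind distinct variables.

A constraint may mention variables of enclosing quantifiers. This covers the substitutive qualifier $C[Y]@X$ of Artale and Franconi, which amounts to adding $(Y=X)$ to the outermost quantifiers of $C$ that declare $Y$. The lower bounds do not use this freedom.

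The languages $\mathcal{TL}$-$\mathcal F$ and $\mathcal{TL}$-$\mathcal{ALCF}$ take $E$ from $\mathcal F$ and $\mathcal{ALCF}$ respectively, and have neither $\Box$ nor temporal disjunction. The language $\mathcal{TLU}$-$\mathcal{FU}$ takes $E$ from $\mathcal{FU}$ and has temporal disjunction, but no $\Box$. Homogeneity is defined by

$$\nabla C=\Box(x)\,(x\,(=,\mathsf{s,d,f})\,\sharp).\,C@x .$$

It is *simple* when $C$ is non-temporal. Artale and Franconi's examples also place simple homogeneous concepts under features, so Section 3 admits $p:\nabla E$ as well.

### 2.2 Semantics

Time is a fixed dense linear order without endpoints. An interval is a pair $[u,v]$ with $u<v$, and every interval counts as one of its own subintervals. An interpretation $\mathcal I$ assigns to each interval $i$ an ordinary Description Logic interpretation $\mathcal I_i$. All the $\mathcal I_i$ have the same domain and agree on the parametric features.

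Features are partial functions. The concept $p:E$ says that $p$ is defined and leads into $E$. The concept $p\downarrow q$ says that both paths are defined and have the same value.

A temporal concept holds of an individual $a$ at an interval $t$, under an assignment to its variables, as follows.

- $E$ holds if $a\in E^{\mathcal I_t}$. Conjunction and disjunction are as usual.
- $C@X$ holds if $C$ holds of $a$ at the value of $X$.
- $\Diamond$ and $\Box$ range over the values of $\overline X$ that satisfy $\overline{Tc}$, with $\sharp$ read as $t$.
- $p:\nabla E$ holds if $p^{\mathcal I_t}(a)$ is defined and $\nabla E$ holds of it at $t$.

We write $C\sqsubseteq D$ if $D$ holds whenever $C$ does. Then $C$ is the *subsumee* and $D$ the *subsumer*.

An *ordering* of finitely many endpoints is a linear order on them, with ties allowed. It determines all Allen relations between the corresponding intervals. As time is dense and unbounded, any extension of the ordering of some given points can be realized without moving those points.

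Two known results are used. Subsumption in $\mathcal F$ is decidable in polynomial time (Smolka, 1992; Cohen, Borgida, & Hirsh, 1992). Satisfiability in $\mathcal{ALCF}$ is PSPACE-complete (Hollunder & Nutt, 1990).

### 2.3 Two Clarifying Examples

Artale and Franconi view a concept $\Diamond(\overline X)\overline{Tc}.(Q_0\sqcap Q_1@X_1\sqcap\dots\sqcap Q_n@X_n)$ as a network whose nodes carry the non-temporal labels $Q_i$. Unconstrained pairs of nodes carry the disjunction of all thirteen relations. A concept without features is already in their *normal form* (the essential graph) if the following hold.

1. The network is *minimal*: every basic relation on an arc occurs in some solution.
2. Some solution makes all nodes distinct.
3. The label of every variable has an atomic conjunct.

An *s-mapping* from $D$ to $C$ maps nodes to nodes and fixes $\sharp$. Every node label and arc label of $D$ must subsume the label of its image. Their Theorems 6.21 and 7.11 assert that, for normal forms, $C\sqsubseteq D$ exactly when an s-mapping exists.

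**Example 2.1** Consider the normal forms

$$C=\Diamond(x\,y)(x\,(\mathsf{b,a})\,y).\,(A@x\sqcap A@y),\qquad D=\Diamond(u\,v)(u\ \mathsf b\ v).\,(A@u\sqcap A@v).$$

Then $C\sqsubseteq D$, because one of $x,y$ is before the other. An s-mapping would have to send $u$ and $v$ into $\{x,y\}$. The arc between their images would then be $(=)$ or $(\mathsf{b,a})$, and $(\mathsf b)$ subsumes neither. So there is no s-mapping, and both theorems fail.

**Example 2.2** With negation, a case analysis on the subsumee's network is not enough either. Let

$$C=\Diamond(x\,z)(x\ \mathsf b\ z).\,(A@x\sqcap(\neg A)@z),\qquad D=\Diamond(u\,v)(u\ \mathsf m\ v).\,(A@u\sqcap(\neg A)@v).$$

Let $y$ be the interval with $x\ \mathsf m\ y$ and $y\ \mathsf m\ z$. If $A$ holds at $y$, then $y,z$ witness $D$. Otherwise $x,y$ do. Hence $C\sqsubseteq D$, but the argument needs an interval that $C$ does not mention.

## 3. The Calculus for $\mathcal{TL}$-$\mathcal F$

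The calculus divides the intervals into polynomially many classes and gives each class its own copy of the vocabulary. What remains is a non-temporal problem.

### 3.1 Cells

**Definition 3.1 (Cells)** *Let $K$ be a finite set of time points. It leaves $|K|+1$ open gaps. The position of a point is the point itself if it is in $K$, and its gap otherwise. Two intervals are in the same cell if their left endpoints have the same position and their right endpoints have the same position.*

There are $O(|K|^2)$ cells. An interval $i$ with both endpoints in $K$ forms a cell on its own, also written $i$. For such an $i$, every cell $c$ either consists of subintervals of $i$, written $c\subseteq i$, or contains none.

For a non-temporal concept $E$, let $E^c$ be obtained by replacing every concept name, role and non-parametric feature $N$ by a fresh copy $N^c$. Parametric features are left unchanged. Paths $p^c$ are defined likewise. Two constructions connect the vocabularies.

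- A *selection* $\iota$ picks an interval $\iota(c)$ in each cell $c$. Given a temporal interpretation $\mathcal I$, the ordinary interpretation $\mathcal I^\iota$ interprets $N^c$ as $\mathcal I_{\iota(c)}$ interprets $N$.
- Given an ordinary interpretation $\mathcal M$ of the copies, the temporal interpretation $\mathcal M^K$ interprets $N$, at every interval of $c$, as $\mathcal M$ interprets $N^c$.

Both keep the domain and the parametric features. Therefore

$$(E^c)^{\mathcal I^\iota}=E^{\mathcal I_{\iota(c)}},\qquad E^{(\mathcal M^K)_j}=(E^c)^{\mathcal M}\quad\text{for } j\in c. \tag{1}$$

### 3.2 Computing Subsumption

**Definition 3.2 (Facts and realizations)** *An atom is a concept $E$ or $p:\nabla E$ with $E$ in $\mathcal F$; an empty path gives $\nabla E$. A positive concept is built from atoms with $\sqcap$, $\sqcup$, $@$ and $\Diamond$. A fact $\alpha@i$ consists of an atom and an interval.*

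*A realization of a positive concept at $t$ chooses one disjunct of each disjunction and an interval for each variable, so that all constraints in the chosen part hold. It is identified with the set of facts that pair each atom of the chosen part with the interval at which it is evaluated.*

A positive concept holds of $a$ at $t$ in $\mathcal I$ exactly when the pair $(\mathcal I,a)$ satisfies all facts of some realization at $t$. We write $S\models\varphi$ if every pair satisfying the set of facts $S$ satisfies the fact $\varphi$.

Positive concepts include $\mathcal{TL}$-$\mathcal F$ with simple homogeneity. They also include $\mathcal{TLU}$-$\mathcal{FU}$, up to a quadratic increase in size, because $p:(\cdot)$ distributes over both $\sqcap$ and $\sqcup$.

If $K$ contains the endpoints of $i$, facts are translated into $\mathcal F$ by

$$(E@i)^K=E^i,\qquad ((p:\nabla E)@i)^K=p^i:\Big(\mathop{\sqcap}_{c\subseteq i}E^c\Big).$$

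For a finite set $S$ of facts, $S^K$ is the conjunction of their translations.

**Lemma 3.3 (Entailment of facts)** *Let $S$ be finite, and let $K$ contain all endpoints in $S$ and $\varphi$. Then $S\models\varphi$ iff $S^K\sqsubseteq\varphi^K$ in $\mathcal F$.*

*Proof.* Let $\psi$ be a fact whose interval $i$ has its endpoints in $K$. Every selection picks $i$ itself, and picks a subinterval of $i$ from each cell $c\subseteq i$. Moreover, every subinterval of $i$ is picked by some selection. By (1), $(\mathcal I,a)$ therefore satisfies $\psi$ iff $a\in(\psi^K)^{\mathcal I^\iota}$ for all $\iota$. Applied to the facts of $S$ and to $\varphi$, this proves "if".

Again by (1), $(\mathcal M^K,a)$ satisfies $\psi$ iff $a\in(\psi^K)^{\mathcal M}$. So a countermodel to the $\mathcal F$ subsumption gives a countermodel to the entailment. □

**Lemma 3.4 (Generic model)** *For every finite set $S$ of facts, some pair $(\mathcal J,b)$ satisfies exactly the facts entailed by $S$.*

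*Proof.* For each fact not entailed by $S$, choose a pair that satisfies $S$ and falsifies that fact. Form the direct product of these pairs, interval by interval. A concept name holds of a tuple iff it holds in every coordinate. A feature is defined on a tuple iff it is defined in every coordinate, and it then acts coordinatewise. Parametric features remain independent of time.

By induction, an $\mathcal F$ concept holds of a tuple at an interval iff it holds there in every coordinate. The same follows for $p:\nabla E$. Thus the product satisfies a fact iff all its factors do. □

The next theorem takes the place of the s-mapping criterion.

**Theorem 3.5 (Subsumption of positive concepts)** *Let $C,D$ be positive. Then $C\sqsubseteq D$ iff for every $t$ and every realization $S$ of $C$ at $t$ there is a realization $S'$ of $D$ at $t$ with $S^K\sqsubseteq (S')^K$ in $\mathcal F$. Here $K$ is the set of endpoints in $S\cup S'$.*

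*Proof.* By Lemma 3.3, the $\mathcal F$ subsumption says that $S$ entails every fact of $S'$.

"⇐" A pair at which $C$ holds satisfies some $S$. It therefore satisfies the corresponding $S'$, and so $D$ holds.

"⇒" Given $S$, take $(\mathcal J,b)$ from Lemma 3.4. Then $C$ holds of $b$ at $t$, and so does $D$. Hence $(\mathcal J,b)$ satisfies some realization $S'$ of $D$ at $t$. All facts of $S'$ are entailed by $S$. □

### 3.3 Complexity of Subsumption

**Proposition 3.6 (Upper bound)** *Subsumption between positive concepts is in $\Pi_2^p$.*

*Proof.* Describe a realization by its choice of disjuncts and by the ordering of the endpoints of $t$ and of its variables. The test in Theorem 3.5 depends only on these choices and on the joint ordering for $S$ and $S'$. Every joint ordering that extends the ordering for $S$ can be realized.

The criterion thus says that every description of $S$ extends to a joint description that passes the test. Descriptions have polynomial size. So do $S^K$ and $(S')^K$, and the test takes polynomial time. □

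**Proposition 3.7 (Lower bound)** *Subsumption between $\mathcal{TL}$-$\mathcal F$ concepts in normal form is $\Pi_2^p$-hard, even without features.*

*Proof.* Truth of $\forall\xi_1\dots\xi_m\exists\xi_{m+1}\dots\xi_n.\,\kappa_1\wedge\dots\wedge\kappa_r$, where the $\kappa_j$ are clauses, is $\Pi_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976).

The concept $C$ has a variable $x_\ell$ for each of the $2n$ literals $\ell$. Any two of these variables are constrained by $(\mathsf{b,a})$. The label of $x_\ell$ is the conjunction of $A_i$, where $\xi_i$ is the variable of $\ell$, and of all $W_j$ with $\ell\in\kappa_j$.

The concept $D$ has variables $v_i$ for $i\le n$ and $v_i'$ for $i\le m$, both labelled $A_i$. It also has variables $w_j$ labelled $W_j$. Its constraints are

$$(v_i\ \mathsf b\ v_i')\ \text{ for } i\le m,\qquad (w_j\,(\mathsf{b,a})\,v_i)\ \text{ whenever }\xi_i\text{ occurs in }\kappa_j .$$

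Suppose the formula is true, and $C$ holds with witnesses $x_\ell$. For $i\le m$, make false the literal of $\xi_i$ whose interval comes first. Extend this to a satisfying assignment. Put $v_i$ on the false literal of $\xi_i$, put $v_i'$ on the true one, and put $w_j$ on a true literal of $\kappa_j$. These intervals witness $D$.

Conversely, suppose $C\sqsubseteq D$, and fix values of $\xi_1,\dots,\xi_m$. Choose pairwise disjoint intervals $x_\ell$ such that, for $i\le m$, the false literal of $\xi_i$ comes before the true one. Take a one-element domain in which atomic concepts hold only where $C$ requires them, and take witnesses for $D$.

Each $v_i$ lies on a literal of $\xi_i$; declare that literal false. For $i\le m$ this agrees with the given values, because $v_i$ is before $v_i'$. Each $w_j$ lies on a literal of $\kappa_j$. That literal is true, because $w_j$ differs from the corresponding $v_i$. Hence all clauses are satisfied.

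It remains to check the three conditions of Section 2.3. Take two nodes of either network, possibly including $\sharp$, and place them in any basic relation allowed by their arc. Place the other nodes disjointly from these two and from each other, with the remaining $v_i$ on the left and all the rest on the right. This is a solution, so the networks are minimal. Starting from two disjoint intervals gives a solution with all nodes distinct. Every variable has an atomic conjunct in its label. □

**Theorem 3.8 ($\Pi_2^p$-completeness)** *Subsumption is $\Pi_2^p$-complete in $\mathcal{TL}$-$\mathcal F$, in $\mathcal{TLU}$-$\mathcal{FU}$, and in $\mathcal{TL}$-$\mathcal F$ with simple homogeneity. In $\mathcal{TL}$-$\mathcal F$ this holds both for arbitrary concepts and for normal forms.*

*Proof.* Combine Propositions 3.6 and 3.7. □

## 4. The Calculus for $\mathcal{TL}$-$\mathcal{ALCF}$

Example 2.2 shows that intervals not named by the subsumee take part in the reasoning. This section proves that a countermodel can always treat the intervals of one cell alike.

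### 4.1 Uniform Models

Consider the full grammar of Section 2.1 over $\mathcal{ALCF}$. Call a concept *$\exists\forall$* if no $\Diamond$ lies in the scope of a $\Box$. Call it *$\forall\exists$* if no $\Box$ lies in the scope of a $\Diamond$.

Let $G$ be an $\exists\forall$ concept, and let $\mathcal E$ be the set of its maximal non-temporal subconcepts. Eliminate $@$ by substitution for $\sharp$, and move the quantifiers to the front. Then "$G$ holds of $a$ at $t$" takes the form

$$\exists\overline X\ \forall\overline Y\ \theta(t,\overline X,\overline Y).$$

Here $\theta$ has polynomial size. It is a Boolean combination of Allen constraints and of statements "$E$ holds of $a$ at $Z$", with $E\in\mathcal E$ and $Z$ among $t,\overline X,\overline Y$.

**Lemma 4.1 (Uniform model)** *Suppose $G$ holds of $a$ at $t$ in $\mathcal I$. Let $K$ consist of the endpoints of $t$ and of witnesses for $\overline X$. For some selection $\iota$, the concept $G$ holds of $a$ at $t$ in $(\mathcal I^\iota)^K$, with the same witnesses.*

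*Proof.* The *colour* of an interval is the set of those $E\in\mathcal E$ that hold of $a$ there. Put $k=|K|$ and $m=2|\overline Y|+2$, and number the gaps $0,\dots,k$ from left to right. For a large $N$, choose points $z_{r,1}<\dots<z_{r,N}$ in each gap $r$.

For $\lambda<\mu$, the set $K\cup\{z_{r,\lambda},z_{r,\mu}:0\le r\le k\}$ has $3k+2$ points, always arranged in the same way. Give the pair $\{\lambda,\mu\}$ the table of the colours of all intervals between these points, indexed by the ranks of their endpoints. The number of possible tables does not depend on $N$. By Ramsey's (1930) theorem for pairs, if $N$ is large enough, there are $(k+1)m+1$ indices all of whose pairs have the same table.

Set aside the largest of these indices, $\mu^*$. Divide the others into consecutive blocks $\Lambda_0<\dots<\Lambda_k$ of size $m$, and put

$$W=K\cup\{z_{r,\lambda}:0\le r\le k,\ \lambda\in\Lambda_r\}.$$

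For intervals with endpoints in $W$, the colour depends only on the cell:

- If both endpoints are in $K$, the cell is a singleton.
- If neither is, the interval is $[z_{r,\lambda},z_{r',\mu}]$ with $r\le r'$ and $\lambda<\mu$. Its colour is the entry of the common table determined by $r$ and $r'$.
- If exactly one is, the other is some $z_{r,\lambda}$, and the same argument applies to the pair $\{\lambda,\mu^*\}$.

Since $m\ge2$, we can choose each $\iota(c)$ with endpoints in $W$. Put $\mathcal J=(\mathcal I^\iota)^K$.

Take any values of $\overline Y$. They have at most $m$ endpoints in each gap. Move these endpoints into $W$, within their gaps and preserving their order. This changes neither cells nor Allen relations among $t,\overline X,\overline Y$. By (1), the colour in $\mathcal J$ of each of these intervals is the colour in $\mathcal I$ of its moved copy. As $\theta$ holds in $\mathcal I$ for the moved values, it holds in $\mathcal J$ for the original ones. □

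### 4.2 Complexity of Subsumption

**Theorem 4.2 (PSPACE-completeness)** *Subsumption in $\mathcal{TL}$-$\mathcal{ALCF}$ is PSPACE-complete. More generally, deciding $C\sqsubseteq D$ is PSPACE-complete when $C$ is an $\exists\forall$ concept and $D$ is a $\forall\exists$ concept over $\mathcal{ALCF}$.*

*Proof.* Hardness is inherited from $\mathcal{ALCF}$. For membership, push the negation in $\neg D$ down to the non-temporal subconcepts, exchanging $\Diamond$ with $\Box$ and $\sqcap$ with $\sqcup$. Then $G=C\sqcap\neg D$ is an $\exists\forall$ concept, and it is satisfiable iff $C\not\sqsubseteq D$.

Guess an ordering of the endpoints of $t$ and $\overline X$. This determines the cells. For each cell $c$, guess a set $\mathcal E_c\subseteq\mathcal E$. Then make two checks.

1. The formula $\forall\overline Y\theta$ is true when the concepts of $\mathcal E$ holding at the intervals of $c$ are exactly those in $\mathcal E_c$.
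2. The following $\mathcal{ALCF}$ concept is satisfiable:
$$\mathop{\sqcap}_c\Big(\mathop{\sqcap}_{E\in\mathcal E_c}E^c\ \sqcap\mathop{\sqcap}_{E\in\mathcal E\setminus\mathcal E_c}\neg E^c\Big).$$

If $G$ is satisfiable, Lemma 4.1 and (1) provide guesses that pass both checks. Conversely, suppose both succeed, and let $a$ belong to the displayed concept in $\mathcal M$. By (1), $G$ holds of $a$ at $t$ in $\mathcal M^K$.

The first check runs through the orderings of the endpoints of $\overline Y$ relative to $K$, in polynomial space. The second concerns a concept of polynomial size. The result follows because PSPACE is closed under nondeterminism and complement. □

In particular, the bound allows concepts $\nabla E$ in the subsumee, outside the scope of features and roles.

## 5. The Limits of Homogeneity

The lower bounds of this section use no features, roles or negation. They share a construction that imitates disjunction and a translation of rules about time points into subsumption.

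### 5.1 Choice without Disjunction

**Definition 5.1 (Choice)** *Let $\mathrm{Ch}(C_1,\dots,C_k)=\Diamond(y_1\dots y_k)\,\overline{Tc}.\,(C_1@y_1\sqcap\dots\sqcap C_k@y_k)$, where $\overline{Tc}$ consists of*

$$(y_1\,(\mathsf{fi},=)\,\sharp),\quad (y_k\,(=,\mathsf{si})\,\sharp),\quad (y_j\,(\mathsf{fi},=,\mathsf{si})\,\sharp)\ \ (j\le k),\quad (y_j\,(\mathsf{fi},=,\mathsf s)\,y_{j+1})\ \ (j<k).$$

**Lemma 5.2 (Properties of choice)** *Fix an individual.*

*(i) If $\mathrm{Ch}(C_1,\dots,C_k)$ holds at an interval, then some $C_j$ holds there.*

*(ii) Let $l<u<v<r$. Suppose some $C_j$ holds at $[u,v]$, and all of $C_1,\dots,C_k$ hold at both $[l,v]$ and $[u,r]$. Then $\mathrm{Ch}(C_1,\dots,C_k)$ holds at $[u,v]$.*

*Proof.* (i) Each $y_j$ equals $\sharp$, extends it to the left, or extends it to the right. If none equals $\sharp$, then $y_1$ extends to the left and $y_k$ to the right. So for some $j$, $y_j$ extends to the left and $y_{j+1}$ to the right. Then $y_j\ \mathsf o\ y_{j+1}$, which the constraints exclude.

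(ii) Take $y_j=[u,v]$. Give the earlier variables the value $[l,v]$ and the later ones the value $[u,r]$. □

### 5.2 From Rules to Concepts

**Definition 5.3 (Bans)** *Fix a finite set of predicates, including $\mathit{Start}$, $\mathit{Go}$ and $U$. A structure on an interval $R$ assigns to each predicate a set of subintervals of $R$.*

*A ban is a conjunction of comparisons $(<,\le,=,\ne)$ between point variables and of statements $P(x,y)$, $\neg P(x,y)$ and $\mathrm{Free}_P(x,y)$. Each statement includes $x<y$. They say, respectively, that $[x,y]$ is in $P$, is not in $P$, and has no subinterval in $P$.*

*A model of a set of bans is a structure on some $R$, with $R\in\mathit{Start}$, in which no points of $R$ make a ban true. It is progressive if every interval in $\mathit{Go}$ has a proper prefix in $U$.*

Bans will often be written as rules. A rule bans its premise together with the negation of its conclusion, with one ban for each conjunct of the conclusion. The conclusion "$[x,y]$ has a subinterval in $P$" is the negation of $\mathrm{Free}_P(x,y)$.

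**Proposition 5.4 (Translation)** *From a finite set $\Phi$ of bans one can compute, in polynomial time, concepts $C,D$ without features, roles or negation, of either of the following kinds.*

*(a) All occurrences of $\nabla$ are simple, $\sqcup$ occurs only under $\nabla$, and $C\not\sqsubseteq D$ iff $\Phi$ has a model.*

*(b) Provided $\Phi$ does not use $\mathrm{Free}$: there is no $\sqcup$, the operator $\nabla$ occurs once in $C$ and not in $D$, and $C\not\sqsubseteq D$ iff $\Phi$ has a progressive model.*

*Proof.* Discard the bans whose comparisons, including the implicit ones, are inconsistent. For each predicate $P$, add the ban $P(x,y)\wedge\neg P(x,y)$. Neither step changes the models. Introduce two atomic concepts $P$ and $\bar P$ for each predicate.

A ban is translated into a $\Diamond$-concept as follows. Each point variable $x$ becomes an interval variable $\hat x$, whose left endpoint represents $x$. The comparisons, and the requirement that these endpoints lie in $\sharp$, are disjunctions of Allen relations. Each statement about $(x,y)$ gets a variable $z$ with

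$$(z\,(\mathsf s,=,\mathsf{si})\,\hat x)\,(z\ \mathsf m\ \hat y),$$

so that $z=[x,y]$. According to the statement, its label is $P$, $\bar P$ or $\nabla\bar P$. The resulting concept holds at $t$ iff points of $t$ make the ban true under this reading of its statements.

Let $D_1,\dots,D_m$ be the translations of the bans, and let $D_*$ be their conjunction. Put

$$D=\mathrm{Ch}(D_1,\dots,D_m),$$

$$C=\mathit{Start}\ \sqcap\ \nabla\mathit{Cover}\ \sqcap\ \Diamond(y\,z)(y\ \mathsf{fi}\ \sharp)(z\ \mathsf{si}\ \sharp).\,(D_*@y\sqcap D_*@z).$$

In case (a), $\mathit{Cover}$ is the conjunction of all $P\sqcup\bar P$. In case (b), it is the conjunction of all $\mathrm{Ch}(P,\bar P)$ and of $\mathrm{Ch}(\overline{\mathit{Go}},\mathit{Pre})$, where $\mathit{Pre}=\Diamond(x)(x\ \mathsf s\ \sharp).\,U@x$.

Suppose $C$ holds and $D$ fails of some individual at $R$. By the last conjunct of $C$ and Lemma 5.2(ii), no $D_j$ holds at $R$. Each subinterval of $R$ carries $P$ or $\bar P$; in case (b) this uses Lemma 5.2(i). By the added bans, it does not carry both.

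Let the predicate $P$ consist of the subintervals that carry $P$. Then $\bar P$ expresses $\neg P$, and $\nabla\bar P$ expresses $\mathrm{Free}_P$. So we have a model of $\Phi$. In case (b), an interval in $\mathit{Go}$ does not carry $\overline{\mathit{Go}}$. It therefore satisfies $\mathit{Pre}$, and the model is progressive.

Conversely, take a model on $R=[\alpha,\omega]$, progressive in case (b). Use a one-element domain. On subintervals of $R$, interpret $P$ as in the model and $\bar P$ as its complement. On all other intervals, make every atomic concept true. No $D_j$ holds at $R$, so $D$ fails by Lemma 5.2(i).

To verify $C$, choose $l<\alpha$ and $r>\omega$. Every $D_j$ holds at $[l,\omega]$, because its points can be chosen strictly to the left of $\alpha$. Likewise, every $D_j$ holds at $[\alpha,r]$. This gives the last conjunct of $C$, and $\mathit{Start}$ holds by assumption.

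In case (a), $\nabla\mathit{Cover}$ is immediate. In case (b), let $[u,v]\subseteq R$. All atomic concepts hold at $[l,v]$ and at $[u,r]$. So does $\mathit{Pre}$, since each of these intervals has a proper prefix not contained in $R$. In every choice in $\mathit{Cover}$, one alternative holds at $[u,v]$. Lemma 5.2(ii) now gives $\mathit{Cover}$ at $[u,v]$. □

### 5.3 Tiling along a Chain

A *domino system* has a finite set of tiles, an initial tile $s_0$, and horizontal and vertical compatibility relations $H,V$. A tiling of a subset of $\mathbb N^2$ places $s_0$ at the origin and respects $H$ and $V$. The following is the standard encoding of computations (Wang, 1961; Börger, Grädel, & Gurevich, 1997).

**Lemma 5.5 (Dominoes)** *From a deterministic Turing machine $Z$ with a one-way infinite tape, one can compute in polynomial time a domino system with these properties. If $Z$ does not halt on the empty tape, $\mathbb N^2$ can be tiled. If it halts within $h$ steps, the triangle $m+n\le3h$ cannot be tiled.*

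*Proof.* Assume that the initial state is not halting and that the head never moves left of cell $0$. Put a fixed marker in cell $-1$. A tile is a window of three adjacent cells that contains no halting state, with a flag for time $0$. Flagged windows have a blank on the right, and $s_0$ is the flagged initial window around cell $0$.

The relation $H$ requires overlapping windows to agree and to have equal flags. The relation $V$ requires the middle cell of the upper window to be the one that $Z$ computes from the lower window. It also passes the marker upwards.

An infinite computation tiles $\mathbb N^2$. In a tiling of the triangle, induction on $n$ shows that the tile at $(m,n)$ is the true window around cell $m$ at time $n$, whenever $m+2n\le3h$. A halting state reached within $h$ steps would appear in one of these windows, which is impossible. □

A *$P$-chain* is a sequence $p_0<p_1<\cdots$ whose *links* $[p_m,p_{m+1}]$ all lie in $P$. Introduce a predicate $T_s$ for each tile $s$. Let $\Phi_Z$ consist of the rules

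$$U(x,x')\wedge U(y',y)\wedge x<y\ \to\ \bigvee_sT_s(x,y),\qquad \mathit{Start}(x,z)\wedge U(x,y)\ \to\ T_{s_0}(x,y),$$

and the bans

$$T_s(x,y)\wedge U(x,x')\wedge U(y,y')\wedge T_{s'}(x',y')\qquad\text{for }(s,s')\notin H,$$

$$T_s(x,y)\wedge U(y,y')\wedge T_{s'}(x,y')\qquad\text{for }(s,s')\notin V.$$

**Lemma 5.6 (Chains and tilings)**

*(i) If a model of $\Phi_Z$ on $[\alpha,\omega]$ has a $U$-chain of $N$ links starting at $\alpha$, the triangle $m+n<N$ can be tiled.*

*(ii) Suppose $\mathbb N^2$ can be tiled. Let $\mathit{Start}=\{[\alpha,\omega]\}$, and let $U$ be the set of links of a finite or infinite sequence $\alpha=p_0<p_1<\cdots$ in $[\alpha,\omega]$. Then the $T_s$ can be chosen so as to give a model of $\Phi_Z$.*

*Proof.* Identify the position $(m,n)$ with the interval $[p_m,p_{m+n+1}]$. A horizontal step advances both endpoints along the chain, and a vertical step advances only the right one.

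For (i), the two rules supply a tile for each position and $s_0$ for the origin. The bans ensure compatibility. For (ii), let $T_s$ consist of the intervals whose positions carry $s$. □

### 5.4 Unrestricted Homogeneity

**Theorem 5.7 (Undecidability)** *Subsumption in $\mathcal{TL}$-$\mathcal F$ extended with $\nabla$ is undecidable. This holds without features, with one occurrence of $\nabla$ in the subsumee and none in the subsumer.*

*Proof.* Add to $\Phi_Z$ the rules

$$\mathit{Start}(x,z)\to \mathit{Go}(x,z),\qquad \mathit{Go}(x,z)\wedge U(x,y)\wedge y<z\to \mathit{Go}(y,z).$$

Consider a progressive model on $[\alpha,\omega]$, and put $p_0=\alpha$. From $\mathit{Go}(p_n,\omega)$ we obtain $p_{n+1}<\omega$ with $U(p_n,p_{n+1})$, and hence $\mathit{Go}(p_{n+1},\omega)$. This gives an infinite $U$-chain. By Lemmas 5.5 and 5.6(i), $Z$ does not halt.

Conversely, suppose $Z$ does not halt. Choose an infinite increasing sequence $\alpha=p_0<p_1<\cdots$ below $\omega$. Lemma 5.6(ii), with $\mathit{Go}=\{[p_n,\omega]:n\ge0\}$, gives a progressive model.

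The concepts of Proposition 5.4(b) therefore satisfy $C\sqsubseteq D$ iff $Z$ halts. □

Since $\nabla$ is a special case of $\Box$, removing negation does not make the language with $\Diamond$ and $\Box$ decidable.

The theorem also shows that neither restriction in Theorem 4.2 can be dropped. The concepts above violate only the restriction on the subsumee. The equivalent subsumption $\neg D\sqsubseteq\neg C$ violates only the restriction on the subsumer.

### 5.5 Simple Homogeneity with Disjunction

Put $F_0(n)=n+1$ and $F_{i+1}(n)=F_i^{\,n+1}(n)$, where the exponent denotes iteration. The class Ackermann consists of the problems decidable in time $F_{g(n)+1}(g(n))$ for some primitive recursive $g$. It does not depend on the usual choice of machine model, and it contains problems that are not primitive recursive. Hardness refers to primitive recursive many-one reductions (Schmitz, 2016).

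With simple homogeneity, a rule can ask for *some subinterval* with a given label, but not directly for a prefix. The construction below arranges that each request has only one possible answer. It uses these requests to copy a chain of $n$ links into the next block of time, dividing that block into $n+1$ pieces.

Fix $k\ge2$. Use the predicates $B_0=U$ and $X$, together with $B_i,L_i^0,L_i^1$ for $1\le i\le k$. Members of $B_i$ are called *$i$-blocks*. Let $\Psi_k$ consist of the following rules, in which lower-case variables denote points.

**(R1)** If $\mathit{Start}(t,v)$, then $[t,v]$ has a subinterval in $X$. Every such subinterval $[p,q]$ satisfies $p=t$, $q<v$, $B_0(p,q)$, $B_1(p,q)$ and $B_k(q,v)$.

**(R2)** Let $1\le i\le k$, and let $(P,Q)$ be one of $(B_i,L_i^1)$, $(L_i^1,L_i^0)$, $(L_i^0,L_i^1)$. Suppose that

$$B_1(t,u),\quad B_i(u,v),\quad t\le x'<x\le u<y\le v,\quad B_0(x',x),\quad P(x,y).$$

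Then $[x',y]$ has a subinterval in $Q$. Every such subinterval $[p,q]$ satisfies $p=x'$, $u<q<y$ and $B_{i-1}(q,y)$. If $x'=t$, it also satisfies $B_{i-1}(u,q)$.

In the statements about every such subinterval, $Q(p,q)$ or $X(p,q)$ and the containment are additional premises. So $\Psi_k$ is a set of $O(k)$ bans.

**Lemma 5.8 (Long chains)** *Every model of $\Psi_k$ on $[\alpha,\omega]$ has a $B_0$-chain that starts at $\alpha$ and has more than $F_{k-1}(1)$ links.*

*Proof.* We prove the following claim by induction on $i\ge1$. Suppose $B_1(t,u)$ and $B_i(u,v)$ hold, and $t=x_0<\dots<x_n=u$ is a $B_0$-chain. Then there is a $B_0$-chain from $u$ to $v$ whose last $F_{i-1}(n)$ links together span a 1-block.

Put $y_n=v$. For $l=n,\dots,1$, apply (R2) with $(x',x,y)=(x_{l-1},x_l,y_l)$. The first application has $P=B_i$, and each later one takes the preceding $Q$ as its $P$. Each application gives a point $y_{l-1}$ with

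$$u<y_{l-1}<y_l,\qquad Q(x_{l-1},y_{l-1}),\qquad B_{i-1}(y_{l-1},y_l).$$

The last also gives $B_{i-1}(u,y_0)$. Thus $u<y_0<\dots<y_n=v$ is a $B_{i-1}$-chain of $n+1$ links.

For $i=1$ this proves the claim, since $F_0(n)=n+1$ and $[u,v]$ is a 1-block. For $i>1$, apply the induction hypothesis to the $n+1$ links from left to right. The first application uses $[t,u]$, and each later one uses the 1-block and chain just obtained. The final 1-block is spanned by $F_{i-2}^{\,n+1}(n)=F_{i-1}(n)$ links.

Finally, (R1) supplies the hypotheses of the claim with $t=\alpha$, $v=\omega$, $n=1$ and $i=k$. Prepending its one link gives the required chain. □

**Lemma 5.9 (Intended model)** *On every interval $[\alpha,\omega]$ there is a model of $\Psi_k$ with $\mathit{Start}=\{[\alpha,\omega]\}$ in which $B_0$ is the set of links of one finite chain from $\alpha$ to $\omega$.*

*Proof.* Choose $u_0$ with $\alpha<u_0<\omega$. Put $[\alpha,u_0]$ into $X$, $B_0$ and $B_1$. Put $[u_0,\omega]$ into $B_k$, and *fill* it by the following recursive procedure.

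When an $i$-block $[u,v]$ is to be filled, the 1-block $[t,u]$ ending at $u$ has already been divided into $B_0$-links $t=x_0<\dots<x_n=u$.

1. Choose points $u<y_0<\dots<y_n=v$, and put the $n+1$ resulting pieces of $[u,v]$ into $B_{i-1}$.
2. For $0\le l<n$, put $[x_l,y_l]$ into $L_i^{(n-l)\bmod2}$.
3. If $i>1$, fill the pieces from left to right.

By induction on $i$, the procedure terminates and leaves a divided 1-block ending at $v$, as the next call requires. At the end, the $i$-blocks inside $[u_0,\omega]$ divide it into consecutive pieces, and the $(i-1)$-blocks refine them. So $B_0$ has the stated form, and (R1) holds.

Consider an instance of the premise of (R2). Since $u$ ends a 1-block, $u\ge u_0$. Thus $[u,v]$ is a filled $i$-block, and $[t,u]$ is the 1-block used to fill it. In the notation of that call, $x'=x_{l-1}$ and $x=x_l$ for some $1\le l\le n$.

An interval of $L_i^0\cup L_i^1$ created for a later $i$-block ends after $v$. One created for an earlier $i$-block starts strictly before the left endpoint of that block. That endpoint is at most $t$, because the 1-blocks refine the $i$-blocks. Hence the only members of $L_i^0\cup L_i^1$ inside $[t,v]$ are the intervals $[x_j,y_j]$ with $j<n$.

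If $P=B_i$, then $[x,y]=[u,v]$, since distinct $i$-blocks share at most an endpoint; so $l=n$. Otherwise $[x,y]=[x_l,y_l]$ with $l<n$. In both cases $y=y_l$ and $Q=L_i^{(n-l+1)\bmod2}$.

The members of $L_i^0\cup L_i^1$ inside $[x_{l-1},y_l]$ are $[x_{l-1},y_{l-1}]$ and, if $l<n$, $[x_l,y_l]$. Exactly the first lies in $Q$. By construction it satisfies all conclusions of (R2). □

**Theorem 5.10 (Ackermann-hardness)** *Subsumption is Ackermann-hard, and hence not primitive recursive, in both $\mathcal{TLU}$-$\mathcal{FU}$ and $\mathcal{TL}$-$\mathcal{ALCF}$ extended with simple homogeneity. This holds without features, roles or negation.*

*Proof.* Take a problem in Ackermann and an input $w$. Build a machine $Z$ that writes $w$, runs the decision procedure, and halts exactly if $w$ is accepted. If $Z$ halts, it does so within $h=F_j(j)$ steps, for some $j\ge1$ given by a primitive recursive function of $|w|$.

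Put $k=j+3$. The functions $F_i$ are monotone in both index and argument, and they satisfy $F_i(1)\ge i+2$ and $F_2(n)\ge3n$. Hence $F_{j+1}(1)=F_j(F_j(1))\ge h$, and

$$F_{k-1}(1)=F_{j+1}(F_{j+1}(1))\ge F_2(h)\ge3h .$$

If $Z$ halts, Lemmas 5.8, 5.6(i) and 5.5 show that $\Phi_Z\cup\Psi_k$ has no model. If $Z$ does not halt, Lemmas 5.9, 5.5 and 5.6(ii) give a model.

The concepts of Proposition 5.4(a) belong to both languages. They satisfy $C\sqsubseteq D$ iff $w$ is accepted. □

This reduction places $\sqcup$ under $\nabla$ in the subsumee, which Proposition 3.6 excludes. It also places $\nabla$ under $\Diamond$ in the subsumer, which Theorem 4.2 excludes.

## 6. Related Works

The languages, and the plan of separating temporal from non-temporal reasoning, are due to Artale and Franconi (1998). Their calculus for $\mathcal{TLU}$-$\mathcal{FU}$ first splits disjunctive relations, so Example 2.1 does not affect it. Its NP bound concerns the resulting normal form, which can be exponentially large, whereas Theorem 3.8 concerns the original concepts. Their conjecture on simple homogeneity accompanies an algorithm of Artale, Bettini, and Franconi (1994). Theorem 3.8 proves decidability by a separate procedure and makes no claim about that algorithm.

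Artale and Lutz (2004) obtain their PSPACE bound for satisfiability by a reduction to $\mathcal{ALCF}$ with a concrete domain of intervals. Time-indexed copies of the vocabulary are a standard device in such reductions. Theorem 4.2 extends the bound from existential concepts to $\exists\forall$ concepts, as subsumption requires.

Example 2.1 has a well-known counterpart in database theory. Klug (1988) showed that a single homomorphism does not characterize containment of conjunctive queries with order comparisons, and replaced it by a case analysis on orderings. Van der Meyden (1997) proved that problem $\Pi_2^p$-complete. Theorem 3.5 follows Klug's idea and adds features, time-independent parameters and homogeneity. Proposition 3.7 obtains the corresponding lower bound for normal forms, using the familiar encoding of clauses by list colouring. The product argument of Lemma 3.4 is the classical one for Horn theories.

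Uniform models for universal sentences go back to Ramsey (1930). The closest version of Lemma 4.1 is due to Voigt (2017), who proves decidability for the Bernays–Schönfinkel–Ramsey fragment with order constraints over the reals. Here the polynomial number of cells allows that method to be combined with $\mathcal{ALCF}$ reasoning within PSPACE.

Halpern and Shoham (1991) proved undecidability for their propositionally complete interval logic. Bresolin et al. (2017) did so for Horn fragments, which retain implication and falsity. Theorem 5.7 needs neither, but it does use explicit interval variables. It therefore does not settle the corresponding question for variable-free languages such as Bettini's (1997). Simulating negation by complementary names, and merging a union of queries into one query by supplying dummy matches, are standard techniques. Definition 5.1 implements the required choice with Allen constraints.

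## 7. Conclusions

For expanded concepts over dense unbounded time, subsumption is $\Pi_2^p$-complete in $\mathcal{TL}$-$\mathcal F$ and $\mathcal{TLU}$-$\mathcal{FU}$, and PSPACE-complete in $\mathcal{TL}$-$\mathcal{ALCF}$. Simple homogeneity leaves the complexity of $\mathcal{TL}$-$\mathcal F$ unchanged, but it makes the other two languages Ackermann-hard. Unrestricted homogeneity makes all three undecidable. It remains open whether the two Ackermann-hard problems are decidable.
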